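# RULER: A Tuned Multi-timescale Optimizer Is Minimax Optimal up to Logarithms for Smooth Homogeneous Problems on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-timescale optimizers combine frequent local updates with infrequent, widely averaged ones. Their guarantees do not say when they can match distributed data parallelism (DDP), or whether another algorithm could use the same network better. We determine the minimax error of stochastic gradient optimization on *every* fixed communication graph, up to factors polylogarithmic in the number of gradient queries. We assume homogeneous data, sufficiently high dimension, and a smooth loss, convex or non-convex, whose curvature and gradient noise are bounded by two known matrices that need not commute. Each target accuracy demands one batch size per timescale. Up to the logarithmic factors, that accuracy is attainable exactly when these batches can be interleaved in the graph like the marks on a ruler. A multi-timescale optimizer, RULER, attains the rate, and the lower bound covers all randomized algorithms. For convex losses we derive the price of infrequent communication. We also show that one timescale suffices under scalar curvature and noise bounds, whereas on a line of workers a hierarchy with any fixed number of synchronization periods can lose a polynomial factor.

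## 1 Introduction

Training across machines, racks and datacenters involves links of very different speeds. Iacob et al. [1] propose MT-DAO, which mixes fast and slow optimizer states and synchronizes each at its own period. It matches DDP in their larger language-model experiments. Their analysis gives the usual $\mathcal O(1/\sqrt T)$ rate, but does not show that several timescales ever beat the best algorithm that uses one.

Existing lower bounds point the other way. Under periodic communication, with one smoothness constant and one noise level, Woodworth et al. [2] prove that the better of minibatching and a single machine is optimal up to logarithms. For general communication graphs, the lower bounds of [3] use only the size and depth of the graph, and are not tight. Neither result treats models in which some directions are sharp and others are noisy. We therefore ask:

> *Given a communication pattern and bounds on curvature and noise, what is the best attainable error, and does a multi-timescale optimizer attain it?*

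We answer both parts up to logarithms. The main difficulty is the lower bound. A graph may offer many sequential steps in one place and large batches in another, so examining each timescale separately can give the wrong rate. We construct a single loss that forces an algorithm to visit all timescales in a prescribed order.

> **Contributions.** All results assume homogeneous data and known curvature and noise bounds. Lower bounds need large dimension. Items 2–5 concern convex losses.
>
> 1. **The minimax error on every graph.** We characterize it for smooth convex and non-convex losses, up to polylogarithmic factors, and give an optimizer that attains it (Theorems 1 and 2).
> 2. **When one timescale suffices.** Under scalar bounds, accelerated minibatch SGD with the right batch size is near-optimal on every graph (Corollary 3).
> 3. **When the gap to DDP closes.** The price of periodic communication is the value of an explicit convex program (Corollary 4).
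> 4. **Timescales must interact.** Two problems that are each easy on a graph can become polynomially hard when coupled (Corollary 5).
> 5. **Many timescales can be necessary.** On a line of $T$ workers, a hierarchy with $q$ periods can lose a factor $T^{2/(5q)}$, up to logarithms (Corollary 6).

## 2 Multi-timescale Optimization on a Graph (RULER)

We minimize a loss $f$ over matrices $X\in\mathbb R^{n\times d}$. Write $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$ and $\|X\|_A^2=\langle X,AX\rangle$. The nuclear and spectral norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. Two positive definite $n\times n$ matrices, $H$ and $\Sigma$, bound the curvature and the noise. In the non-convex case, $\Delta>0$ bounds the initial suboptimality. Section 3 states these assumptions precisely. The symbols $c,C$ denote positive absolute constants.

We use the graph oracle model of [3]. A *communication graph* $\mathcal G$ is a strict partial order $\prec$ on $N\ge1$ nodes. Each node makes one stochastic gradient query. The query at $v$ may depend on a shared random seed and on the responses at all nodes $u\prec v$. The output may depend on the seed and all responses. Periodic averaging, hierarchies, gossip, delays and unequal worker speeds are all covered, provided the pattern is fixed in advance. Throughout,
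$$\ell=\lceil 2\log_2N\rceil+3 .$$

### 2.1 What a Graph Supplies

A sequence of node sets is *ordered* if every node of each set precedes every node of the next. Ordered sets can serve as consecutive minibatches.

The *ruler word* of depth $0$ is the single letter $0$. To pass from depth $J-1$ to depth $J$, insert the letter $J$ before, between and after the existing letters:
$$0,\qquad 1\,0\,1,\qquad 2\,1\,2\,0\,2\,1\,2,\qquad\dots$$
Letter $j$ occurs $2^j$ times and represents a timescale. Timescale $0$ is the slowest.

A *schedule* is a list of positive integers $(b_0,\dots,b_J)$. It *fits* $\mathcal G$ if there are ordered sets, one for each position of the depth-$J$ ruler word, such that every set with letter $j$ has at least $b_j$ nodes. These sets are disjoint, so fitting implies $J+1\le\ell$. We put $b_j=0$ for $j>J$.

### 2.2 What a Loss Demands

At timescale $j$, use a matrix $S\in\mathbb R^{n\times n}$ to split the model as $X=SX+(I-S)X$. The first part is left to slower timescales and pays for its curvature. The second pays for the noise at batch size $b$. The best split costs
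$$
\kappa_j(b)=\begin{cases}
\displaystyle\min_S\ \frac{\|S\|_H^2}{4^j}+\frac{\|\Sigma^{1/2}(I-S)\|_*}{\sqrt{2^jb}}&\text{(convex)},\\[3mm]
\displaystyle\min_S\ \sqrt{\frac{\Delta}{2^j}}\,\|S\|_H+\frac{\|\Sigma^{1/2}(I-S)\|_*}{\sqrt b}&\text{(non-convex)}.
\end{cases}
$$
For $b=0$ we force $S=I$ and drop the second term. The *value* of a schedule is its largest cost, and the *rate* of a graph is the smallest value that fits:
$$
\rho(\mathcal G)=\min_{(b_0,\dots,b_J)\text{ fits }\mathcal G}\ \ \max_{0\le j\le J+1}\kappa_j(b_j).\tag{1}
$$

### 2.3 The RULER Method and Algorithm

Each timescale has its own frequency, batch size and preconditioner $Q_j$. The preconditioners are computed from the schedule and the problem bounds in Step 1 of Appendix B.

> **Algorithm 1: RULER**
>
> **Require:** a schedule $(b_0,\dots,b_J)$ that fits $\mathcal G$. If $J\le1$, return $0$.
>
> 1. Set $p_j=\dfrac{2^j}{2^{J+1}-1}$ and $\bar t=\left\lfloor\dfrac{2^{J+1}-1}{2(J+1)}\right\rfloor$.
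> 2. Draw $j_1,\dots,j_{\bar t}$ independently from $p$. Redraw the whole list until $\sum_t2^{-j_t}<1$.
> 3. Set $X_0=Z_0=0$. Let $\theta_t=2/(t+1)$ in the convex case and $\theta_t=0$ otherwise.
> 4. For $t=1,\dots,\bar t$, with $j=j_t$:
>    - $W_t\gets(1-\theta_t)X_{t-1}+\theta_tZ_{t-1}$
>    - advance to the next set with letter $j$, and let $G_t$ be the mean of $b_j$ stochastic gradients queried there at $W_t$
>    - $X_t\gets W_t-Q_jG_t$
>    - $Z_t\gets Z_{t-1}-\tfrac12tp_j\,Q_jG_t$
> 5. Return $X_{\bar t}$ in the convex case, and a uniformly random $W_t$ otherwise.

The convex update has the quasi-hyperbolic shape used in [1]:
$$W_{t+1}=W_t-Q_jG_t+\theta_{t+1}(Z_t-X_t).$$
It adds a fresh gradient step to a slowly decaying momentum $Z_t-X_t$. All timescales feed this one buffer.

## 3 Convergence Guarantees for RULER

**Assumption 1 (Smoothness).** For all $X,X'$,
$$\|\nabla f(X)-\nabla f(X')\|_{H^{-1}}\le\|X-X'\|_H .$$

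**Assumption 2 (Unbiased noise with bounded covariance).** All nodes use the same oracle, each with fresh randomness. A query at $X$ returns $\nabla f(X)+\xi$, where $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^\top\preceq\Sigma$.

**Assumption 3 (Initial condition).** One of the following holds.

- *Convex case.* The loss is convex and has a minimizer $X^*$ with $\|X^*\|_{\rm op}\le1$. The error of $X$ is $f(X)-f(X^*)$.
- *Non-convex case.* We have $f(0)-\inf f\le\Delta$. The error of $X$ is $\|\nabla f(X)\|_*$.

For $n=1$, $H=L$ and $\Sigma=\sigma^2$, these are the usual Euclidean assumptions, with the distance to a minimizer scaled to at most one. For larger $n$ they describe the geometry used to analyze one-sided Shampoo [4, 5].

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, with any $d$. Given a schedule of value $\varepsilon$ that fits $\mathcal G$, RULER can be run on $\mathcal G$. Its expected error is at most*
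$$C\ell^3\varepsilon\quad\text{(convex)},\qquad C\ell^{3/2}\varepsilon\quad\text{(non-convex)}.$$
*In particular, one can take $\varepsilon=\rho(\mathcal G)$.*

**Theorem 2 (Lower bound).** *For every $\mathcal G$, $H$, $\Sigma$ and $\Delta$, there is a finite $d$ such that the following holds. For every randomized algorithm on $\mathcal G$, some loss and oracle satisfying Assumptions 1–3 force expected error at least*
$$c\,\rho(\mathcal G)/\ell^4\quad\text{(convex)},\qquad c\,\rho(\mathcal G)/\ell\quad\text{(non-convex)}.$$

The proofs are in Appendices B and C. The gap between the two bounds depends only on $N$, and not on $n$, $H$ or $\Sigma$. Theorem 2 allows arbitrary update rules, memory and query norms. It therefore applies to MT-DAO, Local Adam [6] and methods with outer optimizers. **Up to logarithms, a network matters only through the ruler schedules that fit in it.**

## 4 Consequences

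We apply the characterization to four questions. Losses in this section are convex, and *minimax error* refers to the worst case over $d$. Proofs are in Appendix D.

- **RQ1** When is a single timescale enough?
- **RQ2** When can infrequent communication match DDP?
- **RQ3** Can separate parts of a network serve separate timescales?
- **RQ4** How many synchronization periods can be necessary?

### 4.1 One Timescale Suffices under Scalar Bounds (RQ1)

For $1\le b\le N$, let $D(b)$ be the largest number of ordered sets of size $b$ in $\mathcal G$.

**Corollary 3.** *Let $n=1$, $H=L$ and $\Sigma=\sigma^2$. On every graph, the minimax error lies between $c\rho_1/\ell^4$ and $C\rho_1$, where*
$$\rho_1=\min\left\{L,\ \min_b\left(\frac{L}{D(b)^2}+\frac{\sigma}{\sqrt{b\,D(b)}}\right)\right\}.$$

This settles the smooth convex stochastic-gradient case of the model of [3], up to logarithms. Apart from returning $0$, the near-optimal method is accelerated SGD [7] with a constant batch size.

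### 4.2 The Price of Infrequent Communication (RQ2)

In the *periodic graph*, $M$ workers each make $T=KR$ sequential queries and communicate after every $K$ of them. DDP is the case $K=1$. Define
$$\mathcal K(r,s)=\min_S\ \frac{\|S\|_H^2}{r^2}+\frac{\|\Sigma^{1/2}(I-S)\|_*}{\sqrt s}.$$

**Corollary 4.** *For the periodic graph, let*
$$\rho_2=\frac{\operatorname{tr}H}{T^2}+\mathcal K(1,MT)+\mathcal K(R,T).$$
*Then $\rho(\mathcal G)\ge c\rho_2$. If $K$ and $R$ are powers of two, then also $\rho(\mathcal G)\le C\log^2(2T)\,\rho_2$.*

For DDP the third term is at most the first. So, up to logarithms, $R$ rounds match DDP if and only if $\mathcal K(R,T)$ is at most the sum of the first two terms.

The spectra of $H$ and $\Sigma$ do not determine this price. Take unit vectors $e,v\in\mathbb R^2$, and let $H=ee^\top+\eta I$ and $\Sigma=vv^\top+\eta I$.

- If $e=v$, then $\mathcal K(R,T)\ge\frac14\min\{R^{-2},T^{-1/2}\}$.
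- If $e$ and $v$ are not parallel, let $S$ be the projection onto $e^\perp$ along $v^\perp$. Then $e^\top S=0$ and $v^\top(I-S)=0$, so $\mathcal K(R,T)\to0$ as $\eta\to0$.

> **Takeaway.** Infrequent communication is costly to the extent that no linear split, even an oblique one, separates curvature from noise.

### 4.3 Timescales Must Interact (RQ3)

Consider a fast machine that makes $R^2$ sequential queries, and a large cluster that processes $R$ ordered batches of $R^5$ parallel queries. The two exchange nothing until the output is formed.

**Corollary 5.** *On this graph, let $H=\operatorname{diag}(R^4,R^2)$ and $\Sigma=\operatorname{diag}(1,R^6)$. If the loss is a sum of functions of the individual rows, error at most $C$ is attainable. Over all losses satisfying the same assumptions, the minimax error is at least $cR^2/\ell^4$.*

> **Takeaway.** Even for diagonal $H$ and $\Sigma$, the minimax error on a general graph is not the sum of the errors of the rows.

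### 4.4 A Bounded Number of Periods Can Be Insufficient (RQ4)

Let $T\ge2$ be a power of two. Place $T$ workers on a line, each making $T$ queries, with unit latency between neighbors. Thus $(m,t)\prec(m',t')$ when $t'-t\ge\max\{1,|m-m'|\}$.

A *$q$-level hierarchy* on these workers has periods $1=K_0\mid K_1\mid\dots\mid K_{q-1}\mid T$ and nested partitions into groups of equal size $M_i\le K_i$. Workers exchange information only within level-$i$ groups, at multiples of $K_i$. The condition $M_i\le K_i$ reflects the time a message needs to cross a group. The exchanges themselves are taken to be instantaneous.

**Corollary 6.** *Let $H=\operatorname{diag}(4^i)$ and $\Sigma=\operatorname{diag}(T^2/2^i)$, for $0\le i\le\log_2T$. On the line, RULER has error at most $C\log^5T$. On any $q$-level hierarchy, the minimax error is at least $c\,T^{2/(5q)}/\log^4T$.*

> **Takeaway.** On this problem, a hierarchy needs $\Omega(\log T/\log\log T)$ periods to come within polylogarithmic factors of the optimum.

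## 5 Related Work

MT-DAO [1] motivates our question, and builds on Local Adam [6] and quasi-hyperbolic momentum [8]. The graph model is due to Woodworth et al. [3]. The closest lower bound is [2], which treats periodic communication under scalar bounds and has a smaller logarithmic gap in that case. Optimal or near-optimal time complexities under scalar bounds are also known for fixed computation and communication times [9], varying computation speeds [10] and limited bandwidth [11]. We know of no earlier characterization for arbitrary graphs or for non-commuting curvature and noise.

Our upper bound adapts accelerated coordinate descent with non-uniform sampling [12, 13, 14], with timescales in the role of coordinates. Updating blocks at different frequencies also appears in [15, 16]. The cost $\kappa_j$ is a variant of Peetre's $K$-functional, and taking differences of its minimizers is a classical device in interpolation theory [17].

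Our lower bound uses the chain of Nesterov [18], the non-convex chain of Carmon et al. [19], and the rarely revealing oracle of Arjevani et al. [20], which was also used in [2]. It adds three ingredients: links of different scales arranged in ruler order, link directions obtained by duality, and an argument that extracts a fitting schedule from a successful run.

## 6 Conclusion

For smooth, homogeneous, high-dimensional problems with known curvature and noise bounds, formula (1) gives the minimax error on every communication graph up to logarithms. A multi-timescale optimizer attains it. The convex examples locate the benefit of several timescales: different directions of the model can need different balances between sequential steps and averaging. Learning the preconditioners during training is a natural next problem.

# Appendix

## A Limitations

RULER must know the graph and the problem bounds, and we make no optimality claim for MT-DAO itself. The model assumes homogeneous data and does not charge for message size. Our hard instances have large $d$ and rare, large noise, so low dimension or light tails may permit better rates. We have not optimized the logarithmic factors.

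## B Convergence Analysis of RULER

**Auxiliary notation.** Given $\varepsilon>0$, put
$$
(\alpha_j,\beta_j)=\begin{cases}\big(2^j\sqrt\varepsilon,\ 2^{j/2}\varepsilon\big)&\text{(convex)},\\[1mm] \big(\varepsilon\sqrt{2^j/\Delta},\ \varepsilon\big)&\text{(non-convex)}.\end{cases}
$$
Call an integer $b\ge0$ *sufficient at $j$* if some $S$ satisfies
$$\|S\|_H\le\alpha_j,\qquad\|\Sigma^{1/2}(I-S)\|_*\le\beta_j\sqrt b .$$
By the definition of $\kappa_j$,
$$\kappa_j(b)\le\varepsilon\ \Longrightarrow\ b\text{ is sufficient at }j\ \Longrightarrow\ \kappa_j(b)\le2\varepsilon.\tag{2}$$

In this appendix $\varepsilon$ is the value of the schedule. Hence $b_j$ is sufficient at $j$ for $0\le j\le J+1$. In particular, $\|I\|_H\le\alpha_{J+1}$.

Assumption 1 gives the usual descent inequality in $\|\cdot\|_H$, and therefore $\|\nabla f\|_{H^{-1}}^2\le2(f-\inf f)$. If $J\le1$, the error at $0$ is thus at most $\frac12\|I\|_H^2\le8\varepsilon$ in the convex case, and at most $\|I\|_H\sqrt{2\Delta}\le\sqrt8\,\varepsilon$ otherwise.

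Assume from now on that $J\ge2$. Then $\bar t\ge1$, and
$$r_j:=p_j\bar t\ge\frac{2^j}{4\ell}.\tag{3}$$

**Step 1 (preconditioners).** For $0\le j\le J+1$, let $S_j$ minimize $\|\Sigma^{1/2}(I-S)\|_*$ subject to $\|S\|_H\le\alpha_j$. The minimum is non-increasing in $j$ and at most $\beta_j\sqrt{b_j}$. In particular, $S_{J+1}=I$. For $j\le J$, put $A_j=S_{j+1}-S_j$ and $\nu_j=2\beta_j\sqrt{b_j}$. Then
$$I=S_0+\sum_{j=0}^JA_j,\qquad\|A_j\|_H\le3\alpha_j,\qquad\|\Sigma^{1/2}A_j\|_*\le\nu_j.$$

Let $B_j=(\Sigma^{1/2}A_jA_j^\top\Sigma^{1/2})^{1/2}$, whose trace is at most $\nu_j$. Define
$$\Gamma_j=\Sigma^{1/2}\Big(B_j+\frac{\nu_j}{n}I\Big)^{-1}\Sigma^{1/2},\qquad Q_j=(H+\gamma_j\Gamma_j)^{-1},$$
where $\gamma_j=r_j^{3/2}/\sqrt{b_j}$ in the convex case and $\gamma_j=r_j\varepsilon/(\Delta\sqrt{b_j})$ otherwise. We have
$$\|A_j\|_{\Gamma_j}^2=\operatorname{tr}\Big[\big(B_j+\tfrac{\nu_j}nI\big)^{-1}B_j^2\Big]\le\nu_j,\qquad\operatorname{tr}(\Gamma_j^{-1}\Sigma)\le2\nu_j.$$
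Since $H\preceq Q_j^{-1}$ and $Q_j\preceq\Gamma_j^{-1}/\gamma_j$, it follows that
$$Q_jHQ_j\preceq Q_j,\qquad\|A_j\|_{Q_j^{-1}}^2\le9\alpha_j^2+\gamma_j\nu_j,\qquad\operatorname{tr}(Q_j\Sigma)\le\frac{2\nu_j}{\gamma_j}.\tag{4}$$

**Step 2 (running on the graph).** Letter $j$ occupies the positions congruent to $2^{J-j}$ modulo $2^{J+1-j}$. Step $t$ therefore advances by at most $2^{J+1-j_t}$ positions. If $\sum_t2^{-j_t}<1$, the run stays within the $2^{J+1}-1$ available sets.

For independent draws,
$$\mathbb E\sum_t2^{-j_t}=\frac{\bar t\,(J+1)}{2^{J+1}-1}\le\frac12 .$$
By Markov's inequality a list is accepted with probability at least $1/2$. The error is non-negative, so conditioning on acceptance at most doubles its expectation. It suffices to analyze the recursion with independent $j_t$.

**Step 3 (one step of progress).** Write $\nabla_t=\nabla f(W_t)$ and $V=\sum_jp_j\operatorname{tr}(Q_j\Sigma)/b_j$. Let $\mathbb E_t$ condition on everything before $j_t$ is drawn. The descent inequality, Assumption 2 and $Q_jHQ_j\preceq Q_j$ give
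$$\mathbb E_tf(X_t)\le f(W_t)-\frac12\sum_jp_j\|\nabla_t\|_{Q_j}^2+\frac V2.\tag{5}$$

**Step 4a (convex case).** Write $Z_t=\sum_jZ_t^j$, where $Z_t^j$ collects the increments made at timescale $j$. Put
$$\bar X=(I-S_0)X^*=\sum_jA_jX^*,\qquad\Phi_t=\sum_jp_j^{-2}\,\|Z_t^j-A_jX^*\|_{Q_j^{-1}}^2 .$$
Expanding the one square that changes gives
$$\mathbb E_t\Phi_t-\Phi_{t-1}\le-t\langle\nabla_t,Z_{t-1}-\bar X\rangle+\frac{t^2}4\Big(\sum_jp_j\|\nabla_t\|_{Q_j}^2+V\Big).\tag{6}$$
Let $s_t=t(t+1)/2$, so that $s_tW_t=s_{t-1}X_{t-1}+tZ_{t-1}$. By convexity,
$$s_tf(W_t)-s_{t-1}f(X_{t-1})-tf(\bar X)\le t\langle\nabla_t,Z_{t-1}-\bar X\rangle.\tag{7}$$

Multiply (5) by $s_t$, add (6) and (7), and use $t^2/4\le s_t/2$. This shows that $s_t(f(X_t)-f(\bar X))+\Phi_t$ increases in expectation by at most $s_tV$ at step $t$. Also $\|A_jX^*\|_{Q_j^{-1}}\le\|A_j\|_{Q_j^{-1}}$, because $\|X^*\|_{\rm op}\le1$. Summing over $t$ and applying (3) and (4),
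$$
\begin{aligned}
\mathbb Ef(X_{\bar t})-f(\bar X)&\le\sum_j\left(\frac{2\|A_j\|_{Q_j^{-1}}^2}{r_j^2}+\frac{r_j\operatorname{tr}(Q_j\Sigma)}{b_j}\right)\\
&\le\sum_j\left(\frac{18\alpha_j^2}{r_j^2}+\frac{4\nu_j}{\sqrt{r_jb_j}}\right)\le304\,\ell^3\varepsilon .
\end{aligned}
$$
Finally, $f(\bar X)-f(X^*)\le\frac12\|S_0\|_H^2\le\varepsilon/2$.

**Step 4b (non-convex case).** Here $W_t=X_{t-1}$. By (3) and (4),
$$\bar t\,V\le4\ell\Delta,\qquad\sum_j\frac{\|A_j\|_{Q_j^{-1}}^2}{r_j}\le\frac{38\,\ell^2\varepsilon^2}{\Delta}.$$
Let $\nabla$ be the gradient at the output. Summing (5) gives $\mathbb E\sum_jr_j\|\nabla\|_{Q_j}^2\le6\ell\Delta$. It also gives $\mathbb Ef(W_t)-\inf f\le3\ell\Delta$ for all $t$, so $\mathbb E\|\nabla\|_{H^{-1}}^2\le6\ell\Delta$.

Choose $O$ with $\|O\|_{\rm op}\le1$ and $\langle\nabla,O\rangle=\|\nabla\|_*$. Expanding $O=S_0O+\sum_jA_jO$ yields
$$\|\nabla\|_*\le\|\nabla\|_{H^{-1}}\|S_0\|_H+\sum_j\|\nabla\|_{Q_j}\|A_j\|_{Q_j^{-1}}.$$
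By Cauchy–Schwarz, $\mathbb E\|\nabla\|_*\le\big(\sqrt{6\ell}+\sqrt{228}\,\ell^{3/2}\big)\varepsilon$. This proves Theorem 1. ∎

## C Analysis of the Lower Bound

Set $\varepsilon=\rho(\mathcal G)/4>0$. Define $\alpha_j$, $\beta_j$ and sufficiency as in Appendix B. The three lemmas used below are proved in Section C.1.

**Step 1 (a schedule that does not fit).** Let $b_j$ be the least integer that is sufficient at $j$. It exists because $S=0$ works for large $b$. It is positive exactly when $\|I\|_H>\alpha_j$, which holds on a finite initial segment of indices.

This segment is non-empty. Otherwise the schedule $(1)$, which always fits, would have value at most $2\varepsilon<\rho(\mathcal G)$ by (2). The list of all positive $b_j$ also has value at most $2\varepsilon$, so it does not fit.

If necessary, truncate this list at the first $J$ with $2^{J+1}-1>N$. The truncated list needs too many nodes to fit. Either way we obtain a schedule $(b_0,\dots,b_J)$ that does not fit, has $J+1\le\ell$, and for which $b_j-1$ is not sufficient at $j$.

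**Step 2 (hard directions).** Lemma 7 provides positive semidefinite matrices $Y_0,\dots,Y_J$ with
$$\operatorname{tr}Y_j=1,\qquad\|Y_j\|_{H^{-1}}\le1/\alpha_j,\qquad(b_j-1)\beta_j^2\,Y_j^2\preceq\Sigma.\tag{8}$$

**Step 3 (order of the links).** Define words recursively by $E_J=J$ and $E_j=j\,E_{j+1}\,j\,E_{j+1}\,j$. The word $E_0$ contains the ruler word as a subsequence. Repeat each of its letters $\ell$ times, and call the result $\omega_1,\dots,\omega_P$. Then
$$|\omega_k-\omega_{k+1}|\le1,\qquad\sum_k2^{-\omega_k}\le3\ell^2.\tag{9}$$

Take $d=Pnm$, with $m$ chosen below. Divide the columns into groups of size $m$, indexed by $(k,i)\in[P]\times[n]$. Let $u_{k,i}$ be independent uniformly random unit vectors, each supported on its own group. Let $U_k$ have rows $u_{k,1},\dots,u_{k,n}$. Then $U_kU_k^\top=I$, and $U_kU_l^\top=0$ for $k\ne l$.

Write $X^k$ for $X$ with all columns outside the groups $(k,\cdot)$ set to zero. Define chain coordinates and a seminorm by
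$$z_k(X)=\langle Y_{\omega_k}U_k,X\rangle,\qquad|X|^2=\sum_k\|X^k\|_{Y_{\omega_k}}^2 .$$
By (8),
$$z_k(U_l)=\mathbf 1\{k=l\},\qquad|z_k(X)|\le\|X^k\|_H/\alpha_{\omega_k}.\tag{10}$$

**Step 4 (loss and oracle).** Lemma 9 provides a loss $f$ satisfying Assumptions 1 and 3, a set $\mathcal N$ independent of the $u_{k,i}$, and positive numbers $\tau,\varrho,\mu$ independent of both $m$ and the $u_{k,i}$. Let $\operatorname{prog}(X)$ be the largest $k$ with $|z_k(X)|>\tau$, or $0$ if there is none. These objects have three properties.

- **(P1)** $\nabla f(X)=G_0+\sum_ka_kY_{\omega_k}U_k$, where the matrix $G_0$ and the scalars $a_k$ are fixed functions of $X$ and $z(X)$.
- **(P2)** $|a_k|\le\beta_{\omega_k}$. Moreover, $a_k=0$ if $k\ge\operatorname{prog}(X)+2$ or $X\notin\mathcal N$. On $\mathcal N$ we have $|X|\le\varrho$.
- **(P3)** The error of $X$ is at least $\mu/8$ if $X\notin\mathcal N$ or $\operatorname{prog}(X)<P$. Here $\mu\ge c\varepsilon/\ell^4$ in the convex case and $\mu\ge c\varepsilon/\ell$ otherwise.

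Each node $v$ draws an independent uniform $\zeta_v\in[0,1]$. The oracle returns the expression in (P1), except that the term $k=\operatorname{prog}(X)+1$, if it exists, is multiplied by $b_{\omega_k}\mathbf 1\{\zeta_v\le1/b_{\omega_k}\}$. This is unbiased. Its covariance is $(b_{\omega_k}-1)a_k^2Y_{\omega_k}^2\preceq\Sigma$, by (8) and (P2). So Assumption 2 holds.

**Step 5 (reach).** Regard the output as the query of an extra node $\top$ that follows all others. Define recursively
$$\operatorname{reach}(v)=\max_{u\prec v}\operatorname{reach}^+(u),$$
where an empty maximum is $0$. With $k=\operatorname{reach}(v)+1$, put $\operatorname{reach}^+(v)=k$ if $k\le P$ and $\zeta_v\le1/b_{\omega_k}$. Otherwise put $\operatorname{reach}^+(v)=k-1$.

These numbers depend only on the $\zeta_v$. If $\operatorname{reach}(\top)=P$, tracing back the increments gives nodes $v_1\prec\dots\prec v_P$ with $\zeta_{v_k}\le1/b_{\omega_k}$. By Lemma 8, this has probability at most $1/4$.

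**Step 6 (unreached directions stay hidden).** Consider a *shadow run* of the algorithm, in which the response at $v$ omits all terms of the sum in (P1) with $k>\operatorname{reach}^+(v)$. Let $X_v$ denote its queries.

Fix $(k,i)$. Condition on the seed, all $\zeta_v$, and all unit vectors other than $u=u_{k,i}$. List the nodes with $\operatorname{reach}(v)<k$, including $\top$ if it qualifies, in an order extending $\prec$. Let $y_v\in\mathbb R^m$ be the part of row $i$ of $Y_{\omega_k}X_v$ in group $(k,i)$.

Every predecessor of a listed node is listed, and its shadow response omits term $k$. By (P1), each $y_v$ therefore depends on $u$ only through the earlier numbers $\langle y_{v'},u\rangle$.

Take $m>N+1$. Apply Gram–Schmidt to the $y_v$, inserting a new unit vector by a fixed rule whenever $y_v$ lies in the previous span. By rotational invariance, the successive inner products of $u$ with the resulting orthonormal vectors have the same joint law as its first coordinates. Let $\pi_{k,i}$ be the norm of the projection of $u$ onto their span. Then $\mathbb E\,\pi_{k,i}^2\le(N+1)/m$.

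We have $\|y_v\|\le(Y_{\omega_k})_{ii}^{1/2}\,|X_v|$. Since $\operatorname{tr}Y_{\omega_k}=1$, every node with $\operatorname{reach}(v)<k$ satisfies
$$|z_k(X_v)|\le|X_v|\Big(\sum_i\pi_{k,i}^2\Big)^{1/2}.$$
Choose also $m\ge4Pn(N+1)\varrho^2/\tau^2$. By Markov's inequality and a union bound over $k$, with probability at least $3/4$,
$$X_v\in\mathcal N\ \Longrightarrow\ \operatorname{prog}(X_v)\le\operatorname{reach}(v)\qquad\text{for all }v.\tag{11}$$

**Step 7 (final).** On event (11), every term omitted in the shadow run is already zero. Outside $\mathcal N$ this follows from (P2). Inside $\mathcal N$, the term $\operatorname{reach}(v)+1$ can be non-zero only if $\operatorname{prog}(X_v)=\operatorname{reach}(v)$ and the node's coin succeeds, and then it is not omitted. Later terms vanish by (P2). Induction along $\prec$ shows that the real and shadow runs coincide.

With probability at least $1/2$, both (11) and $\operatorname{reach}(\top)<P$ hold. By (P3), the output then has error at least $\mu/8$. Hence some fixed choice of the unit vectors gives expected error at least $\mu/16$. This proves Theorem 2. ∎

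### C.1 Key Lemmas

**Lemma 7.** *If $b$ is not sufficient at $j$, there is $Y\succeq0$ with $\operatorname{tr}Y=1$, $\|Y\|_{H^{-1}}\le1/\alpha_j$ and $b\beta_j^2Y^2\preceq\Sigma$.*

*Proof.* The identity lies outside the compact convex set
$$\{S+S':\ \|S\|_H\le\alpha_j,\ \|\Sigma^{1/2}S'\|_*\le\beta_j\sqrt b\}.$$
By separation, some $Y'$ satisfies
$$\operatorname{tr}Y'>\alpha_j\|Y'\|_{H^{-1}}+\beta_j\sqrt b\,\|\Sigma^{-1/2}Y'\|_{\rm op}.$$
The right side depends only on $Y'Y'^\top$, and $\operatorname{tr}Y'\le\|Y'\|_*$. Take $Y=(Y'Y'^\top)^{1/2}/\|Y'\|_*$. ∎

**Lemma 8.** *With probability at least $3/4$, there are no nodes $v_1\prec\dots\prec v_P$ of $\mathcal G$ with $\zeta_{v_k}\le1/b_{\omega_k}$ for all $k$.*

*Proof.* An *interval* is a non-empty set $\mathcal I=\{w:u\preceq w\preceq v\}$. The probability that $\mathcal I$ contains at least $\ell$ nodes with $\zeta_w\le1/|\mathcal I|$ is at most
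$$\binom{|\mathcal I|}{\ell}|\mathcal I|^{-\ell}\le\frac1{\ell!}\le\frac1{4N^2}.$$
There are at most $N^2$ intervals. So with probability at least $3/4$, none has this property.

On that event, suppose the nodes $v_k$ exist. Each position of the ruler word, with letter $j$, corresponds to $\ell$ consecutive indices $k$ with $\omega_k=j$. The interval from the first to the last of their nodes contains $\ell$ nodes with $\zeta_w\le1/b_j$. It must therefore have more than $b_j$ elements. The intervals of successive positions are ordered. Hence $(b_0,\dots,b_J)$ fits, contradicting Step 1. ∎

**Lemma 9.** *In both cases there is a loss with the properties listed in Step 4.*

*Proof.* In each case we choose scales $c_k>0$, and put $w_k=z_k(X)/c_k$ and $w_0=1$. We first build a chain $g(X)=F(w)$. We then modify it far from the origin, so that large queries reveal nothing.

*Convex case.* Let $\psi(t)=\int_{-\infty}^t\min\{(s-1)_+,1\}\,ds$. This function is convex, non-negative and $1$-smooth. It vanishes for $t\le1$, and $\psi(t)\ge t-\frac32$ with equality for $t\ge2$. Put
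$$c_k=\frac{2^{-\omega_k/2}}{2\ell},\qquad\delta_k=\frac{2^{-\omega_k}}{4\sum_l2^{-\omega_l}},\qquad\mu=\frac{\varepsilon}{576\,\ell^4},$$
$$F(w)=\mu\sum_{k=1}^P\delta_k\,\psi\Big(\frac{w_{k-1}-w_k}{\delta_k}\Big).$$

At $X^*=\sum_kc_kU_k$ every $w_k$ equals $1$, so $g(X^*)=0=\min g$. By (9), $\|X^*\|_{\rm op}^2=\sum_kc_k^2\le1$.

Let $\tau=\frac12\min_kc_k\cdot\min_k\delta_k$. If $k\ge\operatorname{prog}(X)+2$, every term containing $w_k$ has argument at most $1$, so $\partial_kF=0$. Always $|\partial_kF|/c_k\le\mu/c_k\le\beta_{\omega_k}$. If $\operatorname{prog}(X)<P$, then $w_P\le\frac18$. Since $\sum_k\delta_k=\frac14$, this gives
$$g(X)\ge\mu\big(1-w_P-\tfrac38\big)\ge\mu/2 .$$

Neighboring $\delta_k$ differ by a factor of at most $2$. So along a direction $\dot X$, the second derivative of $g$ is almost everywhere at most
$$6\mu\sum_k\frac{\dot w_k^2}{\delta_k}\le\sum_k\frac{6\mu\,\|\dot X^k\|_H^2}{\delta_kc_k^2\alpha_{\omega_k}^2}\le\frac{288\,\ell^4\mu}{\varepsilon}\|\dot X\|_H^2=\frac12\|\dot X\|_H^2,$$
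by (9) and (10). Thus $g$ is $\frac12$-smooth in $\|\cdot\|_H$. It is also $\Lambda$-Lipschitz in that norm, with $\Lambda=\sum_k\mu/(c_k\alpha_{\omega_k})$, and $g(0)\le\mu$.

Now set $s=18\Lambda^2$ and
$$\phi(X)=2\Lambda\Big(\sqrt{16\Lambda^2+\|X\|_H^2}-\sqrt{16\Lambda^2+\operatorname{tr}H}\Big),\qquad f=g+s\,\psi\Big(\frac{\phi-g}{s}\Big).$$
The function $\phi$ is convex, $\frac12$-smooth and $2\Lambda$-Lipschitz. The map $(g,\phi)\mapsto f$ is convex and non-decreasing in both arguments, so $f$ is convex. With $\lambda=\psi'((\phi-g)/s)\in[0,1]$,
$$\nabla f=(1-\lambda)\nabla g+\lambda\nabla\phi .$$
This gradient has Lipschitz constant at most $\frac12+(3\Lambda)^2/s=1$. Moreover $f\ge g\ge0$, and $f(X^*)=0$ because $\phi(X^*)\le0$.

Since $g\le\mu+\Lambda\|X\|_H$, there is a radius, independent of $m$ and the unit vectors, beyond which $\lambda=1$ and $f\ge\mu$. Let $\mathcal N$ be the $\|\cdot\|_H$-ball of that radius. It is bounded in $|\cdot|$, because
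$$|X|\le\|X\|_F\le\|X\|_H/\sqrt{\lambda_{\min}(H)}.\tag{12}$$
Properties (P1)–(P3) follow, with $a_k=(1-\lambda)\partial_kF/c_k$.

*Non-convex case.* Fix smooth non-decreasing functions $\Psi,\Theta:\mathbb R\to[0,1]$, constant outside $[-3,3]$ on each side. Require $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, and $\Theta'=\frac14$ on $[-1,1]$. With $h_k=\Delta2^{-\omega_k}/(6\ell^2)$, let
$$F(w)=-\sum_{k=1}^Ph_k\big[\Psi(w_{k-1})\Theta(w_k)-\Psi(-w_{k-1})\Theta(-w_k)\big].$$
By (9), $|F|\le\Delta/2$, and neighboring $h_k$ differ by a factor of at most $2$. Hence, for an absolute constant $C_0\ge1$,
$$|\partial_kF|\le C_0h_k,\qquad|\nabla^2F[\dot w,\dot w]|\le C_0\sum_kh_k\dot w_k^2 .$$

Take $\mu=\varepsilon/(4C_0\ell)$, $c_k=h_k/\mu$ and $\tau=\frac12\min_kc_k$. Then $|\partial_kF|/c_k\le\varepsilon=\beta_{\omega_k}$, and $\partial_kF=0$ for $k\ge\operatorname{prog}(X)+2$. By (10), the smoothness constant of $g$ is at most
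$$\max_k\frac{C_0\mu^2}{h_k\alpha_{\omega_k}^2}=\frac{6C_0\ell^2\mu^2}{\varepsilon^2}\le\frac12 .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
$$f(X)=\chi\big(|X|^2/\varrho_0^2\big)\,g(X)+\frac\eta2|X|^2,\qquad\mathcal N=\{X:|X|\le2\varrho_0\}.$$
Then $f(0)-\inf f\le\Delta$. By (12), we can choose $\eta>0$ so that the quadratic term is $\frac14$-smooth and $\eta\max_kc_k\le\mu/8$.

Both $g$ and $\nabla g$ are bounded uniformly in $m$ and the unit vectors. The cutoff has gradient $\mathcal O(1/\varrho_0)$ and Hessian $\mathcal O(1/\varrho_0^2)$, with the same uniformity. So $f$ satisfies Assumption 1 once $\varrho_0$ is large. Properties (P1) and (P2) hold with $a_k=\chi\,\partial_kF/c_k$.

It remains to check (P3). The gradient of the quadratic term has Frobenius norm at least $\eta\sqrt{\lambda_+}\,|X|$, where $\lambda_+$ is the least positive eigenvalue among the $Y_j$. The rest of $\nabla f$ is bounded uniformly for $\varrho_0\ge1$. Enlarging $\varrho_0$, we get $\|\nabla f(X)\|_*\ge\mu$ whenever $|X|\ge\varrho_0$.

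Suppose instead that $|X|<\varrho_0$ and $\operatorname{prog}(X)<P$. There is a first index $k$ with $|w_k|<1$. Every summand of $F$ has non-positive partial derivatives, and $|w_{k-1}|\ge1$, so $\partial_kF\le-h_k/4$. Therefore
$$\langle\nabla f(X),U_k\rangle=\frac{\partial_kF}{c_k}+\eta c_kw_k\le-\frac\mu8 .$$
Since $\|U_k\|_{\rm op}=1$, this gives $\|\nabla f(X)\|_*\ge\mu/8$. ∎

## D Derivations of the Corollaries

We use three facts.

- By definition, $\kappa_j(b)=\mathcal K(2^j,2^jb)$ for $b\ge1$.
- Suppose a unit vector $e$ satisfies $He=Le$ and $\Sigma e=\sigma^2e$. Distinguishing $e^\top Se\ge\frac12$ from $e^\top Se<\frac12$ gives
$$\mathcal K(r,s)\ge\tfrac14\min\{L/r^2,\ \sigma/\sqrt s\}.\tag{13}$$
- On an $L$-smooth convex function with a minimizer in the unit ball and noise variance at most $\sigma^2$, accelerated SGD with $r$ batches of size $b$ has expected error at most $C(L/r^2+\sigma/\sqrt{rb})$ [7].

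### D.1 Proof of Corollary 3

The upper bound follows from the third fact, or by returning $0$.

For the lower bound, take a fitting schedule of value $\rho=\rho(\mathcal G)$. Let $j\le J+1$ be the least index with $L/4^j\le4\rho$. If $j=0$, then $\rho_1\le4\rho$. Otherwise (13) gives $\sigma/\sqrt{2^{j-1}b_{j-1}}\le4\rho$. Since $D(b_{j-1})\ge2^{j-1}$, we get $\rho_1\le20\rho$. Apply Theorem 2. ∎

### D.2 Proof of Corollary 4

*Lower bound.* Take any fitting schedule. Its value is at least $\kappa_j(b_j)$ for every $j\ge0$, because $\kappa_j(0)$ decreases in $j$. The inequalities $2^{J+1}-1\le T$ and $b_0\le MT$ give the first two terms of $\rho_2$.

For the third term, choose $j$ with $4R\le2^j<8R$. If $j\le J$, consider the $2^j$ sets with letter $j$.

- At most $R-1$ of them meet several rounds, since two ordered sets cannot straddle the same boundary.
- At most $R$ of the others are the only such set contained in their round.
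- When a round contains two or more of the sets, they all lie on one worker, and together have at most $K$ nodes.

Thus $(2^j-2R)b_j\le T$, and so $2^jb_j\le2T$. This is also true when $j>J$. Hence $\kappa_j(b_j)\ge\mathcal K(8R,2T)\ge\mathcal K(R,T)/64$.

*Upper bound.* Let $\lambda$ be the least power of two with $\lambda\ge2(\log_2T+1)$. If $T<\lambda$, then $T$ is bounded and the schedule $(1)$ suffices.

Otherwise let $J=\log_2(T/\lambda)$. Going through the ruler word, give each letter $j$ the next dyadically aligned time window of length $T/(\lambda2^j)$. Alignment at most doubles the time used, so the total is at most $2(J+1)T/\lambda\le T$. Use all workers in windows of length at least $K$, and only the first worker in shorter windows. The resulting sets are ordered.

We obtain $2^jb_j=MT/\lambda$ when $2^j\le R/\lambda$, and $2^jb_j=T/\lambda$ otherwise. The corresponding costs are at most $\sqrt\lambda\,\mathcal K(1,MT)$ and $\lambda^2\mathcal K(R,T)$. Finally, $\kappa_{J+1}(0)\le\lambda^2\operatorname{tr}H/T^2$. ∎

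### D.3 Proof of Corollary 5

For a separable loss, run accelerated SGD for the first row on the fast machine and for the second row on the cluster. Each has error at most $C$.

Now take any fitting schedule. If $J=0$, its value is at least $\kappa_1(0)\ge R^4/4$. If $J\ge1$, all its sets lie in one component of the graph.

- On the fast machine, $b_0\le R^2$. Applying (13) to the second row gives $\kappa_0(b_0)\ge R^2/4$.
- On the cluster, $2^{J+1}-1\le R$. Hence $\kappa_{J+1}(0)\ge R^4/(R+1)^2\ge R^2/4$.

So $\rho(\mathcal G)\ge R^2/4$, and Theorem 2 applies. ∎

### D.4 Proof of Corollary 6

*The line.* If $T<3\ell$, then $T$ is bounded and the claim is immediate. Otherwise put $m_j=\lfloor T/(3\ell2^j)\rfloor$, and let $J$ be the last index with $m_J\ge1$. Give each letter $j$ the first $m_j$ workers for $m_j$ steps, with $m_j$ idle steps before and after. These sets are ordered and take at most $T$ steps in total. So the schedule $b_j=m_j^2$ fits.

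For $j\le J$, let $S$ project onto the rows $i\le j$. Since $m_j\ge T/(6\ell2^j)$,
$$\kappa_j(b_j)\le\sum_{i\le j}4^{i-j}+6\ell\sum_{i>j}2^{(j-i)/2}\le C\ell .$$
Also $2^{J+1}>T/(3\ell)$, so $\kappa_{J+1}(0)\le12\ell^2$. Theorem 1 gives error at most $C\ell^5$, and here $N=T^2$.

*A hierarchy.* Put $K_q=T$, and choose $i<q$ with $K_{i+1}/K_i\ge T^{1/q}$. Between multiples of $K_{i+1}$, distinct level-$i$ groups do not communicate. Within each such period, order all the queries of each group sequentially, consistently with time. This only adds relations to the graph, so it cannot increase $\rho$. The result is a periodic graph with $T/K_{i+1}$ rounds and $M_iT$ queries per worker. By Corollary 4 and $M_i\le K_i$,
$$\rho\ge c\,\mathcal K(T/K_{i+1},\,K_iT).$$

For every power of two $k\le T$, some row has $L=T^2/k^2$ and $\sigma^2=Tk$. By (13),
$$\rho\ge c\min\big\{(K_{i+1}/k)^2,\ \sqrt{k/K_i}\big\}.$$
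Choosing $k$ within a factor of two of $K_{i+1}^{4/5}K_i^{1/5}$ gives $\rho\ge c\,(K_{i+1}/K_i)^{2/5}\ge c\,T^{2/(5q)}$. Theorem 2 completes the proof. ∎
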